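# A short proof of the central limit theorem for linear spectral statistics of sample covariance matrices with i.i.d. entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the central limit theorem on which Bao, Pan, Yang and Zhou base their high dimensional independence test. The theorem concerns analytic linear spectral statistics of $n^{-1}\mathbf Z\mathbf Z^*$, where $\mathbf Z$ is $p\times n$ and $p/n\to c\in(0,\infty)$. The entries are i.i.d. standardized complex variables with a finite fourth moment and arbitrary $EZ_{11}^2$. If their law varies with $n$, we assume a Lindeberg condition and show that it is necessary. We expand the characteristic polynomial exactly in Laguerre polynomials and find the limit of the random coefficients by one count of cycles. No martingale, estimate of a random resolvent or theorem on extreme eigenvalues is needed. The argument is a sample covariance counterpart of a method of Koehler and Leung for Wigner matrices. For bounded entries with a nonzero mean, we deduce a central limit theorem for the spectrum with its largest eigenvalue removed.

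**Keywords:** Central limit theorem; Characteristic polynomial; Laguerre polynomials; Linear spectral statistics; Random matrices; Sample covariance matrices.

**JEL Classifications:** C12, C18.

## 1 Introduction

Many tests of independence among $p$ variables use a sum $\sum_j f(\lambda_j)$ over the eigenvalues of a sample covariance matrix. When $p$ is comparable to the sample size $n$, the critical values come from a central limit theorem for such sums. Bao, Pan, Yang and Zhou, cited below as BPYZ, detect nonlinear dependence by first replacing each observation $X$ with $e^{itX}$. The new entries are complex, and in general neither their second nor their fourth moments are those of a standard complex Gaussian variable. The main theorem of BPYZ, their Theorem 1, is a central limit theorem that allows for this. This paper is about its proof.

The standard argument is that of Bai and Silverstein (2004). It writes the trace of the resolvent as a sum of martingale differences, evaluates their conditional covariances, proves tightness, and then analyses the mean separately. It also relies on bounds for the extreme eigenvalues, which are substantial theorems themselves. Pan and Zhou (2008) extended it to a general fourth moment, and BPYZ add the estimates needed when $EZ_{11}^2\ne0$. Zheng, Bai and Yao (2015) and Najim and Yao (2016) also treat such entries by martingale methods. Among other approaches, Anderson and Zeitouni (2006) enumerate closed walks for polynomial test functions; Lytova and Pastur (2009) interpolate with a Gaussian matrix; and Shcherbina (2011) gives a short resolvent argument for real entries with $4+\varepsilon$ moments, centring the statistic at its expectation. Several of these works allow general population covariances or rougher test functions, which we do not consider.

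We work with the characteristic polynomial instead. Bordenave, Chafaï and García-Zelada (2022) showed, for non-Hermitian matrices with i.i.d. entries, that an orthogonal expansion of it gives a zero-free limit outside the spectrum. They noted that such a limit both excludes outliers and yields a central limit theorem. François and García-Zelada (2023) treated the elliptic Ginibre ensemble.

The work closest to ours is Koehler and Leung (2026). For Wigner matrices, they sum over matchings, expand in centred cycles, and obtain a normalized Gaussian exponential in the limit. They also study the mean polynomial through Gershgorin's theorem and a Riccati equation. Our proof has the same plan, and we claim no novelty for that plan. Their theorem concerns a different ensemble and is not used here.

Other ingredients also have precedents. Forrester and Gamburd (2006) identified the mean characteristic polynomial as a Laguerre polynomial, and Kösters (2009) studied its second moments. Truncation and moment counts for sums over cycles go back to Janson (1994), and Banerjee and Ma (2018) proved asymptotic normality of bipartite signed cycles. Dumitriu and Edelman (2006) used the Laguerre differential equation to find the first correction to the Marčenko–Pastur law.

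Our contribution is a complete proof of the sample covariance theorem along these lines. It has three lemmas: a determinant identity, a cycle count, and a calculation with Laguerre polynomials. Only the second involves probability. The mean, the covariance, tightness and the absence of outliers then follow together. Apart from textbook tools, we use only two classical Laguerre identities and the quadratic equation for the Marčenko–Pastur Stieltjes transform.

Section 2 collects these facts. Section 3 states the theorem and its consequence for noncentred data. Section 4 concludes, and the Appendix contains the full proofs.

## 2 Preliminary

Let $F^{\mathbf A}$ denote the empirical spectral distribution of a Hermitian matrix $\mathbf A$. The Marčenko–Pastur law $F_c$ has density $(2\pi cx)^{-1}\sqrt{4c-(x-1-c)^2}$ on $[(1-\sqrt c)^2,(1+\sqrt c)^2]$, and an atom of mass $1-1/c$ at zero when $c>1$. It is therefore supported in
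$$\mathcal I_c=\big[\,\max(1-\sqrt c,0)^2,\ (1+\sqrt c)^2\,\big].$$
For $z\notin\mathcal I_c$, its Stieltjes transform $s(z)=\int(x-z)^{-1}dF_c(x)$ satisfies
$$czs^2+(z+c-1)s+1=0. \tag{2.1}$$

The map $w\mapsto 1+c+\sqrt c\,(w+1/w)$ sends the punctured unit disc conformally onto the complement of $[(1-\sqrt c)^2,(1+\sqrt c)^2]$. Call its inverse $\tau(z)$. By (2.1), $w=-\sqrt c\,(1+zs)$ solves $z=1+c+\sqrt c\,(w+1/w)$, and it vanishes at infinity. Hence
$$\tau=-\sqrt c\,(1+zs),\qquad \tau'=-\frac{\tau^2}{\sqrt c\,(1-\tau^2)},\qquad 2czs+z+c-1=\sqrt c\,\Big(\frac1\tau-\tau\Big). \tag{2.2}$$
We write $s_n$ and $\tau_n$ for these functions when $c$ is replaced by $c_n=p/n$.

For integers $q,r\ge0$, put
$$P_{q,r}(z)=\sum_{j=0}^{\min(q,r)}\binom qj\binom rj j!\,(-n)^{-j}z^{q-j}.$$
This is the rescaled Laguerre polynomial $q!(-n)^{-q}L_q^{(r-q)}(nz)$. We record its classical recurrence and differential equation (Szegő (1975), Section 5.1). Both can be checked by comparing coefficients.

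**Proposition 1.** *For $q,r\ge0$, with the last term of (2.3) omitted when $qr=0$,*
$$zP_{q,r}=P_{q+1,r+1}+\frac{q+r+1}{n}P_{q,r}+\frac{qr}{n^2}P_{q-1,r-1}, \tag{2.3}$$
$$zP_{q,r}''+(r-q+1-nz)P_{q,r}'+nqP_{q,r}=0. \tag{2.4}$$

## 3 Main Results

Let $\mathbf Z_n=[Z_{ij}]_{p\times n}$ and $\mathbf B_n=n^{-1}\mathbf Z_n\mathbf Z_n^*$. We use the following conditions.

(**a**) For each $n$, the $Z_{ij}=Z_{ij}^{(n)}$ are i.i.d. complex variables, and for finite constants $\Phi,\Psi$,
$$EZ_{11}=0,\qquad E|Z_{11}|^2=1,\qquad |EZ_{11}^2|=\Phi,\qquad E|Z_{11}|^4=\Psi.$$

(**b**) $c_n=p/n\to c\in(0,\infty)$.

(**c**) $E|Z_{11}|^4\mathbf 1(|Z_{11}|>\varepsilon\sqrt n)\to0$ for every $\varepsilon>0$.

Condition (**c**) is automatic when the law of $Z_{11}$ does not depend on $n$. Set $\kappa=\Psi-\Phi^2-2$ and
$$L_n(f)=p\int f\,d\big(F^{\mathbf B_n}-F_{c_n}\big).$$
Here and in Theorem 2, a statistic may be defined arbitrarily if one of its eigenvalues falls outside the domain of $f$. The proofs show that the probability of this tends to zero.

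**Theorem 1.** *Assume (**a**)–(**c**), and let $f_1,\dots,f_k$ be analytic on an open set containing $\mathcal I_c$. Then $(L_n(f_1),\dots,L_n(f_k))$ is tight and converges weakly to a Gaussian vector $(L_{f_1},\dots,L_{f_k})$. For $f,g\in\{f_1,\dots,f_k\}$,*
$$EL_f=-\frac1{2\pi i}\oint_{\mathcal C}f(z)\frac{c(1+zs(z))^3}{1-c(1+zs(z))^2}\Big[\kappa+\frac{\Phi^2}{1-\Phi^2c(1+zs(z))^2}\Big]dz \tag{3.1}$$
*and*
$$\begin{aligned}Cov(L_f,L_g)=-\frac c{4\pi^2}\oint_{\mathcal C_1}\oint_{\mathcal C_2}&f(z_1)g(z_2)\big(z_1s'(z_1)+s(z_1)\big)\big(z_2s'(z_2)+s(z_2)\big)\\ &\times\Big[\kappa+\frac{\Phi^2}{(1-\Phi^2a)^2}+\frac1{(1-a)^2}\Big]dz_1dz_2,\end{aligned}\tag{3.2}$$
*where $a=c(1+z_1s(z_1))(1+z_2s(z_2))$ and the covariance is bilinear. Each contour is simple, surrounds $\mathcal I_c$ counterclockwise, and lies with its interior in the given open set.*

**Remark 1.** This is Theorem 1 of BPYZ, with the misprint $4\phi^2$ in their covariance read as $4\pi^2$. They do not list (**c**), but it excludes no case in which their conclusion is true.

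Indeed, take $f(x)=x$. Then $L_n(f)=n^{-1}\sum_{i,j}(|Z_{ij}|^2-1)$ is a sum of i.i.d. centred variables with total variance $c_n(\Psi-1)$, and the asserted limit is $N(0,c(\Psi-1))$. If $\Psi>1$, Feller's converse to the Lindeberg theorem shows that this convergence forces (**c**). If $\Psi=1$, then $|Z_{11}|=1$ and (**c**) is trivial.

For laws varying with $n$, (**c**) does not follow from (**a**). For example, let $Z_{11}$ have an independent uniform phase, with $|Z_{11}|^2=1+n$ with probability $1/(n^2+1)$ and $|Z_{11}|^2=1-1/n$ otherwise.

The transformed observations $e^{itX_{ij}}$ are bounded, but usually have a nonzero mean. The next theorem covers this case.

**Theorem 2.** *Assume (**a**) and (**b**), with $|Z_{11}|$ bounded by a constant independent of $n$. Fix $\mu\in\mathbb C\setminus\{0\}$ and $\sigma>0$. Let $Y_{ij}=\mu+\sigma Z_{ij}$, and let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\mathbf S=n^{-1}\mathbf Y\mathbf Y^*$. Then $\lambda_1/p\to|\mu|^2$ in probability. Moreover, jointly for finitely many $f$ analytic on an open set containing $\sigma^2\mathcal I_c$,*
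$$\sum_{j=2}^pf(\lambda_j)-p\int f(\sigma^2x)\,dF_{c_n}(x)\ \Rightarrow\ L_{f(\sigma^2\cdot)}-\frac1\pi\int_0^\pi f\big(\sigma^2(1+c+2\sqrt c\cos\varphi)\big)d\varphi,$$
*where $L$ is the Gaussian limit in Theorem 1.*

**Remark 2.** This is a corrected form of Theorem 2 of BPYZ. Their statement keeps $\lambda_1$ in the sum and cannot hold as printed when $\mu\neq0$, since for $f(x)=x^2$ that term alone has order $p^2$. The scale factor and the additional mean term above also differ from the printed ones. When $\mu=0$, Theorem 1 applies directly.

## 4 Conclusion

Under (**a**)–(**c**), the characteristic polynomial of $\mathbf B_n$, divided by its mean, converges outside $\mathcal I_c$ to the exponential of a Gaussian analytic function. Theorem 1 follows by taking a logarithmic derivative. The proof also explains the two parameters: $\Psi$ enters through the variance of the weight of a single edge, and $\Phi$ through two cycles that follow the same polygon in the same direction. For bounded entries, a nonzero mean sends one eigenvalue to infinity and shifts the remaining statistic by an arcsine average of the test function.

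## References

Anderson, G. W. and Zeitouni, O. (2006). A CLT for a band matrix model. *Probab. Theory Related Fields* **134**, 283–338.

Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.* **32**, 553–605.

Banerjee, D. and Ma, Z. (2018). Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567.

Bao, Z. G., Pan, G. M., Yang, Y. R. and Zhou, W. Detecting linear and nonlinear dependence for a large number of random variables. Manuscript.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* **111**, 120–135.

Bordenave, C., Chafaï, D. and García-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields* **182**, 1163–1181.

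Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43**, 491–499.

Dumitriu, I. and Edelman, A. (2006). Global spectrum fluctuations for the β-Hermite and β-Laguerre ensembles via matrix models. *J. Math. Phys.* **47**, 063302.

Forrester, P. J. and Gamburd, A. (2006). Counting formulas associated with some random matrix averages. *J. Combin. Theory Ser. A* **113**, 934–951.

François, Q. and García-Zelada, D. (2023). Asymptotic analysis of the characteristic polynomial for the elliptic Ginibre ensemble. arXiv:2306.16720.

Janson, S. (1994). The numbers of spanning trees, Hamilton cycles and perfect matchings in a random graph. *Combin. Probab. Comput.* **3**, 97–126.

Koehler, F. and Leung, P. K. (2026). Wigner matrices and the α-determinant. arXiv:2611.30883.

Kösters, H. (2009). Characteristic polynomials of sample covariance matrices. arXiv:0906.2763.

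Lytova, A. and Pastur, L. (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. *Ann. Probab.* **37**, 1778–1840.

Najim, J. and Yao, J. F. (2016). Gaussian fluctuations for linear spectral statistics of large random covariance matrices. *Ann. Appl. Probab.* **26**, 1837–1887.

Pan, G. M. and Zhou, W. (2008). Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. *Ann. Appl. Probab.* **18**, 1232–1270.

Shcherbina, M. (2011). Central limit theorem for linear eigenvalue statistics of the Wigner and sample covariance random matrices. arXiv:1101.3249.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society, Providence.

Zheng, S. R., Bai, Z. D. and Yao, J. F. (2015). Substitution principle for CLT of linear spectral statistics of high-dimensional sample covariance matrices with applications to hypothesis testing. *Ann. Statist.* **43**, 546–591.

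## 5 Appendix

Throughout, $m=\min(p,n)$, and $C$ denotes a constant independent of $n$.

### 5.1 Proof of Theorem 1

We write $\det(z-\mathbf B_n)=\sum_kA_kQ_k(z)$, where $A_k$ does not depend on $z$ and $Q_k$ is not random. We then treat the two factors in turn.

#### Step 1. An exact expansion

Regard the row and column indices as the two sides of a complete bipartite graph. An *$\ell$-cycle* is a sequence $\gamma=(i_1,j_1,\dots,i_\ell,j_\ell)$ of distinct rows $i_h$ and distinct columns $j_h$, taken up to cyclic shifts of the $\ell$ pairs. A 1-cycle is an edge traversed twice. For $\ell\ge2$, an $\ell$-cycle is a polygon with $2\ell$ edges, given one of its two orientations. With $i_{\ell+1}=i_1$, define the weights
$$\omega(i,j)=W_{ij}:=|Z_{ij}|^2-1,\qquad \omega(\gamma)=\prod_{h=1}^\ell Z_{i_hj_h}\overline{Z_{i_{h+1}j_h}}\quad(\ell\ge2).$$

A *$k$-family* $\Gamma$ is a set of vertex-disjoint cycles covering $k$ rows and $k$ columns in all. Its weight is $\omega(\Gamma)=\prod_{\gamma\in\Gamma}(-\omega(\gamma))$. The families covering given sets $R$ of rows and $S$ of columns correspond to pairs of bijections $\pi,\pi':R\to S$: go from rows to columns by $\pi$ and return by $\pi'^{-1}$. So the number of $k$-families is
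$$N_k=\frac{p!\,n!}{(p-k)!\,(n-k)!}.$$
For $0\le k\le m$, put
$$A_k=N_k^{-1/2}\sum_{k\text{-families }\Gamma}\omega(\Gamma),\qquad Q_k=n^{-k}N_k^{1/2}P_{p-k,n-k}.$$
Then $A_0=1$. Each $A_k$ is real, because reversing all orientations conjugates the weight.

**Lemma 1.** $\det(z-\mathbf B_n)=\sum_{k=0}^mA_kQ_k(z)$.

*Proof.* By the Cauchy–Binet formula,
$$\det(z-\mathbf B_n)=\sum_{h=0}^m(-n)^{-h}z^{p-h}\sum_{|R|=|S|=h}|\det\mathbf Z_{R,S}|^2.$$
Expanding the minor and its conjugate gives a sum over pairs $(\pi,\pi')$, that is, over $h$-families. The sign $(-1)^h\operatorname{sgn}(\pi'^{-1}\pi)$ contributes one factor $-1$ per cycle. Thus a family contributes $n^{-h}z^{p-h}\omega(\Gamma)$, except that its 1-cycles carry $W_{ij}+1$ in place of $W_{ij}$.

Multiply out these binomials. The edges at which we choose $1$ form a matching, and the other cycles form a $k$-family disjoint from it. Given this $k$-family, there are $\binom{p-k}j\binom{n-k}jj!$ such matchings with $j$ edges, each with the factor $(-n)^{-j}z^{p-k-j}$. So the $k$-family $\Gamma$ contributes $n^{-k}\omega(\Gamma)P_{p-k,n-k}(z)$ in total. ∎

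#### Step 2. The random coefficients

Let $v_1=\Psi-1$ and $v_\ell=(1+\Phi^{2\ell})/\ell$ for $\ell\ge2$. Since $\Phi\le1$, for $|w|<1$ we have
$$V(w):=\sum_{\ell\ge1}v_\ell w^\ell=\kappa w-\log(1-w)-\log(1-\Phi^2w). \tag{5.1}$$
Take independent real variables $\xi_\ell\sim N(0,v_\ell)$ and define
$$\Xi(w)=\sum_{\ell\ge1}\xi_\ell w^\ell-\tfrac12V(w^2),\qquad e^{\Xi(w)}=\sum_{k\ge0}\alpha_kw^k.$$
The $v_\ell$ are bounded, so $\Xi$ is almost surely analytic in the unit disc.

**Lemma 2.** *We have $EA_k^2\le e^{|\kappa|}(k+1)$ for all $k\le m$. For each fixed $k$, $(A_1,\dots,A_k)\Rightarrow(\alpha_1,\dots,\alpha_k)$.*

*Proof.* The weight of a family is a product of independent centred factors, one for each of its edges. Hence a product of such weights has mean zero if some edge belongs to exactly one of the families.

*Second moments.* Call two cycles *twins* if they have the same edges; in particular a cycle is its own twin. For an $\ell$-cycle $\gamma$,
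$$\sum_{\gamma'\text{ twin of }\gamma}E\,\omega(\gamma)\omega(\gamma')=\ell v_\ell. \tag{5.2}$$
Indeed, the sum is $EW_{11}^2$ when $\ell=1$, and $E|\omega(\gamma)|^2+E\omega(\gamma)^2=1+\Phi^{2\ell}$ otherwise.

Only pairs of families with the same edges contribute to $EA_k^2$, and their cycles are twins. The number of $k$-families having $b_\ell$ $\ell$-cycles for each $\ell$ is $N_k/\prod_\ell(\ell^{b_\ell}b_\ell!)$. Writing $[w^k]$ for the coefficient of $w^k$, we get
$$EA_k^2=\sum_{\sum\ell b_\ell=k}\ \prod_\ell\frac{v_\ell^{b_\ell}}{b_\ell!}=[w^k]\,e^{V(w)}=[w^k]\frac{e^{\kappa w}}{(1-w)(1-\Phi^2w)}\le e^{|\kappa|}(k+1).$$

*Truncation.* By (**c**), choose $\varepsilon_n\to0$ such that $E|Z_{11}|^4(1-\chi_{11})\to0$, where $\chi_{ij}=\mathbf 1(|Z_{ij}|\le\varepsilon_n\sqrt n)$. Define $\hat\omega$ and $\hat A_k$ by replacing $Z$ and $W$ on every edge with
$$\hat Z=Z\chi-EZ\chi,\qquad \hat W=|Z|^2\chi-E|Z|^2\chi.$$
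Both $Z-\hat Z$ and $W-\hat W$ tend to zero in $L^2$. Fix $k$. Replacing the at most $2k$ independent factors one at a time shows that $\omega(\Gamma)-\hat\omega(\Gamma)\to0$ in $L^2$, uniformly over $k$-families. These differences are orthogonal for different edge sets, and at most $2^k$ families share an edge set. Therefore
$$E(A_k-\hat A_k)^2\le2^k\max_\Gamma E|\omega(\Gamma)-\hat\omega(\Gamma)|^2\to0,$$
and it suffices to treat the $\hat A_k$. With $\zeta=1+|Z|\chi$, we have $|\hat Z|\le\zeta$, $|\hat W|\le\zeta^2$, and
$$E(\zeta/\sqrt n)^d=O(n^{-d/2})\quad(d\le4),\qquad E(\zeta/\sqrt n)^d=o(n^{-2})\quad(d>4). \tag{5.3}$$

*Joint moments.* Fix $k_1,\dots,k_r\ge1$, and expand $E\hat A_{k_1}\cdots\hat A_{k_r}$ as a sum over tuples $(\Gamma_1,\dots,\Gamma_r)$. We need only keep tuples in which every used edge belongs to at least two families. Suppose such a tuple uses $\nu$ vertices and traverses the edge $e$ a total of $d_e$ times. A $k$-family makes $2k$ traversals and $N_k^{-1/2}=O(n^{-k})$, so the term of this tuple is at most $C\prod_eE(\zeta/\sqrt n)^{d_e}$ in modulus.

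At a used vertex $x$, the sum $\sum_{e\ni x}d_e$ is twice the number of families covering $x$, and so is at least 4. Consequently
$$\sum_{e\ni x}\min(d_e,4)\ge4,\qquad\text{and, summing over }x,\qquad \tfrac12\sum_e\min(d_e,4)\ge\nu.$$
By (5.3), the term is $O(n^{-\nu})$. If some vertex is covered by three or more families, then either some $d_e>4$ or the last inequality is strict, and the term is $o(n^{-\nu})$. Since $\nu$ is bounded and there are $O(n^\nu)$ tuples with $\nu$ vertices, these terms contribute $o(1)$ in total.

In a remaining tuple, each used vertex is covered by exactly two families, and every used edge at that vertex belongs to both. Hence each connected component of the union is a pair of twins, one in some $\Gamma_i$ and one in some $\Gamma_j$ with $i<j$. Let $b_{ij\ell}$ count these pairs of $\ell$-cycles, and let $K=\frac12\sum_ik_i$. Given the $b_{ij\ell}$, the first members of all the pairs can be chosen in $N_K/\prod(\ell^{b_{ij\ell}}b_{ij\ell}!)$ ways. By (5.2), summing over each second member gives a factor $\ell v_\ell+o(1)$. Since $N_K/\prod_iN_{k_i}^{1/2}\to1$,
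$$E\hat A_{k_1}\cdots\hat A_{k_r}\to\sum_{(b_{ij\ell})}\prod_{i<j}\prod_\ell\frac{v_\ell^{b_{ij\ell}}}{b_{ij\ell}!}=[w_1^{k_1}\cdots w_r^{k_r}]\exp\sum_{i<j}V(w_iw_j). \tag{5.4}$$
The sum runs over the arrays that give each $\Gamma_i$ exactly $k_i$ rows. It is empty if $K$ is not an integer.

*The limit law.* The Gaussian moment generating function gives
$$E\prod_{i=1}^re^{\Xi(w_i)}=\exp\sum_{i<j}V(w_iw_j).$$
Any given coefficient involves only finitely many $\xi_\ell$, so we may compare coefficients. Thus the limit in (5.4) is $E\alpha_{k_1}\cdots\alpha_{k_r}$.

The first $k$ coefficients of the formal series $\log\sum_j\hat A_jw^j$ are fixed polynomials in $\hat A_1,\dots,\hat A_k$. Their joint moments therefore converge to those of the first $k$ coefficients of $\Xi$. The latter vector is Gaussian, so the method of moments gives convergence in law. Exponentiation is a polynomial map on these coefficients, and the lemma follows. ∎

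#### Step 3. The Laguerre polynomials

Part (ii) below uses the familiar fact that polynomial approximation controls the inverse of a band matrix; see Demko, Moss and Smith (1984).

**Lemma 3.** *(i) All zeros of $Q_0$ lie in $\mathcal I_{c_n}$.*

*(ii) For $1\le k\le m$ and $z\notin\mathcal I_{c_n}$,*
$$Q_k(z)=Q_0(z)\sum_{j\ge k}\theta_{kj}\,\tau_n(z)^j,$$
*where the numbers $\theta_{kj}=\theta_{kj}^{(n)}$ satisfy $|\theta_{kj}|\le j$, and $\theta_{kj}\to\mathbf 1(k=j)$ for fixed $k,j$.*

*(iii) Locally uniformly off $\mathcal I_c$,*
$$\frac{Q_0'}{Q_0}+ps_n\to\frac{\tau\tau'}{1-\tau^2}.$$

*Proof.* (i) Put $\beta_k=\sqrt{(p-k)(n-k)}/n$, so that $\beta_0=\sqrt{c_n}$, $\beta_m=0$ and $Q_k=\beta_0\cdots\beta_{k-1}P_{p-k,n-k}$. Let $\mathbf J$ be the symmetric tridiagonal $m\times m$ matrix with $J_{kk}=(p+n-2k+1)/n$ and $J_{k,k+1}=\beta_k$. By (2.3), $zQ_k=\beta_{k-1}Q_{k-1}+J_{kk}Q_k+\beta_kQ_{k+1}$ for $1\le k\le m$, with the last term absent when $k=m$. In matrix form,
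$$(z-\mathbf J)(Q_1,\dots,Q_m)^{\mathsf T}=\sqrt{c_n}\,Q_0\,\mathbf e_1. \tag{5.5}$$
Moreover,
$$J_{kk}\pm(\beta_{k-1}+\beta_k)=\frac1{2n}\sum_{j=k-1}^k\big(\sqrt{n-j}\pm\sqrt{p-j}\big)^2.$$
As $j$ increases, $\sqrt{n-j}+\sqrt{p-j}$ decreases and $|\sqrt{n-j}-\sqrt{p-j}|$ does not decrease. Gershgorin's theorem therefore puts the spectrum of $\mathbf J$ in $[(1-\sqrt{c_n})^2,(1+\sqrt{c_n})^2]$.

If $Q_0(z)=0$ outside this interval, then (5.5) gives $Q_m(z)=0$. But $Q_m$ is a nonzero multiple of $z^{p-m}$, so $z=0$ and $p>n$. In that case $0\in\mathcal I_{c_n}$.

(ii) The matrix $\mathbf T=(\mathbf J-1-c_n)/(2\sqrt{c_n})$ has norm at most one. Let $U_j$ be the Chebyshev polynomials of the second kind. Their generating function gives
$$\sqrt{c_n}\,(z-\mathbf J)^{-1}=\tau_n(1-2\tau_n\mathbf T+\tau_n^2)^{-1}=\sum_{j\ge1}U_{j-1}(\mathbf T)\,\tau_n^j.$$
In view of (5.5), take $\theta_{kj}=(U_{j-1}(\mathbf T))_{k1}$. This vanishes for $j<k$ because $\mathbf T$ is tridiagonal. Its modulus is at most $j$ because $|U_{j-1}|\le j$ on $[-1,1]$.

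Each fixed entry of $\mathbf T$ tends to the corresponding entry of the semi-infinite tridiagonal matrix $\mathbf T_\infty$ with $0$ on the diagonal and $1/2$ beside it. The recurrence $U_j(x)=2xU_{j-1}(x)-U_{j-2}(x)$ gives $U_{j-1}(\mathbf T_\infty)\mathbf e_1=\mathbf e_j$. Since $\theta_{kj}$ is a fixed polynomial in finitely many entries of $\mathbf T$, its limit is $\mathbf 1(k=j)$.

(iii) Let $g_n=-Q_0'/(pQ_0)$. By (i), $|g_n(z)|\le1/\operatorname{dist}(z,\mathcal I_{c_n})$, so $g_n$ and $g_n'$ are eventually bounded on each compact set disjoint from $\mathcal I_c$. Equation (2.4) for $Q_0=P_{p,n}$, divided by $npQ_0$, reads
$$c_nzg_n^2+(z+c_n-1)g_n+1=(zg_n)'/n.$$
Subtracting (2.1) with parameter $c_n$ gives
$$(g_n-s_n)\,\{c_nz(g_n+s_n)+z+c_n-1\}=(zg_n)'/n.$$
For large $|z|$ the factor in braces stays away from zero, so $g_n\to s$ there. By Vitali's theorem, $g_n\to s$ locally uniformly off $\mathcal I_c$. By (2.2), the factor in braces then tends to $\sqrt c\,(1/\tau-\tau)\ne0$, while $(zg_n)'\to-\tau'/\sqrt c$. Multiplying by $-p$ gives $p(s_n-g_n)\to\tau\tau'/(1-\tau^2)$, as required. ∎

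#### Step 4. Completion of the proof

Lemmas 1 and 3(ii) give, for $z\notin\mathcal I_{c_n}$,
$$\det(z-\mathbf B_n)=Q_0(z)\,D_n(\tau_n(z)),\qquad D_n(w)=1+\sum_{j\ge1}w^j\sum_{k=1}^{\min(j,m)}\theta_{kj}A_k. \tag{5.6}$$
By Lemmas 2 and 3(ii), any finite set of coefficients of $D_n$ converges jointly in law to the corresponding $\alpha_j$. The $j$th coefficient has $L^1$ norm at most $Cj^3$. So for $\rho<1$, the expected supremum over $|w|\le\rho$ of the tail beyond degree $h$ is at most $C\sum_{j>h}j^3\rho^j$. This tends to zero as $h\to\infty$, uniformly in $n$. Hence
$$D_n\Rightarrow e^{\Xi} \tag{5.7}$$
as random analytic functions on the unit disc, in the topology of locally uniform convergence.

Fix $\delta>0$. There is $\rho<1$ such that, for large $n$, $\operatorname{dist}(z,\mathcal I_c)\ge\delta$ implies $z\notin\mathcal I_{c_n}$ and $|\tau_n(z)|\le\rho$. By (5.7), $\min_{|w|\le\rho}|D_n(w)|$ converges in law to a strictly positive variable. Together with (5.6) and Lemma 3(i), this shows that
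$$P\big(\text{every eigenvalue of }\mathbf B_n\text{ is within }\delta\text{ of }\mathcal I_c\big)\to1. \tag{5.8}$$

Take $\delta<\operatorname{dist}(\mathcal C,\mathcal I_c)$. On the event in (5.8), Cauchy's formula and the logarithmic derivative of (5.6) give
$$L_n(f)=\frac1{2\pi i}\oint_{\mathcal C}f(z)\Big[\frac{Q_0'}{Q_0}+ps_n+\tau_n'\frac{D_n'(\tau_n)}{D_n(\tau_n)}\Big]dz.$$
The limit $e^\Xi$ has no zeros, and $\tau_n\to\tau$ uniformly near $\mathcal C$. So Lemma 3(iii), (5.7) and the continuous mapping theorem yield, jointly for $f=f_1,\dots,f_k$,
$$L_n(f)\Rightarrow L_f:=\frac1{2\pi i}\oint_{\mathcal C}f(z)\,\tau'\Big[\frac{\tau}{1-\tau^2}+\Xi'(\tau)\Big]dz. \tag{5.9}$$
The limit is affine in the $\xi_\ell$, so it is Gaussian. Tightness follows from weak convergence.

Finally, (5.1) gives
$$\frac w{1-w^2}+E\,\Xi'(w)=-w\Big[\kappa+\frac{\Phi^2}{1-\Phi^2w^2}\Big]$$
and
$$Cov\big(\Xi'(w_1),\Xi'(w_2)\big)=\sum_{\ell\ge1}\ell^2v_\ell(w_1w_2)^{\ell-1}=\kappa+\frac{\Phi^2}{(1-\Phi^2w_1w_2)^2}+\frac1{(1-w_1w_2)^2}.$$
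By (2.2),
$$\tau\tau'=\frac{c(1+zs)^3}{1-c(1+zs)^2},\qquad \tau'=-\sqrt c\,(zs'+s),\qquad \tau(z_1)\tau(z_2)=a.$$
Substituting these into the mean and covariance of (5.9) gives (3.1) and (3.2). ∎

### 5.2 Proof of Theorem 2

By scaling, assume $\sigma=1$. Condition (**c**) holds because the entries are bounded. Let $\mathbf M=\mathbf Z_n/\sqrt n$ and $\eta=\mu\sqrt p$. Let $\mathbf u\in\mathbb R^p$ and $\mathbf v\in\mathbb R^n$ be the unit vectors with equal positive coordinates. Then $\mathbf Y/\sqrt n=\mathbf M+\eta\mathbf u\mathbf v^*$, so $|\sqrt{\lambda_1}-|\eta||\le\|\mathbf M\|$. By (5.8), $\|\mathbf M\|$ is bounded in probability, and hence $\lambda_1/p\to|\mu|^2$. The limits below are all in probability.

*Quadratic forms.* We claim that, for every polynomial $g$,
$$\mathbf u^*g(\mathbf B_n)\mathbf u\to\int g\,dF_c,\qquad \mathbf u^*g(\mathbf B_n)\mathbf M\mathbf v\to0,\qquad \mathbf v^*\mathbf M^*g(\mathbf B_n)\mathbf M\mathbf v\to c\int xg(x)\,dF_c. \tag{5.10}$$
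Let $\mathbf H=\begin{pmatrix}0&\mathbf M\\ \mathbf M^*&0\end{pmatrix}$. For a monomial $g$, each form is a normalized sum of the entries of one block of a power $\mathbf H^k$. The diagonal entries of $\mathbf H^k$ give the stated limits, by Theorem 1. It remains to show that $\Sigma=n^{-1}\sum_{x\ne y}(\mathbf H^k)_{xy}\to0$, where the sum is over that block.

Now $E|\Sigma|^2$ is a sum over pairs of non-closed walks with $k$ steps each. Each term is $O(n^{-k-2})$, and it vanishes unless every used edge is traversed at least twice. If the walks meet, their union is connected and has at most $k$ edges. If they do not meet, each walk, being non-closed, traverses some edge an odd number of times, and so at least three times. The union then has two components and at most $k-1$ edges. In both cases there are at most $k+1$ vertices. Thus $E|\Sigma|^2=O(1/n)$, which proves (5.10).

On the event in (5.8), the three forms are bounded by $C\sup|g|$, with the supremum taken over the real points within $\delta$ of $\mathcal I_c$. By Weierstrass approximation, (5.10) therefore holds uniformly over any compact set of continuous functions on that interval. In particular it holds for $g(x)=(z-x)^{-1}$, locally uniformly in $z\notin\mathcal I_c$. With $\mathbf R=(z-\mathbf B_n)^{-1}$, this gives
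$$\mathbf u^*\mathbf R\mathbf u\to-s,\qquad \mathbf u^*\mathbf R\mathbf M\mathbf v\to0,\qquad \mathbf v^*\mathbf M^*\mathbf R\mathbf M\mathbf v\to-c(1+zs).$$
Conjugating the second limit at $\bar z$ also gives $\mathbf v^*\mathbf M^*\mathbf R\mathbf u\to0$.

*The determinant ratio.* We use the usual reduction for low rank perturbations, as in Benaych-Georges and Nadakuditi (2012). We have
$$\det\begin{pmatrix}z&\mathbf M\\ \mathbf M^*&\mathbf I\end{pmatrix}=\det(z-\mathbf B_n),\qquad \begin{pmatrix}z&\mathbf M\\ \mathbf M^*&\mathbf I\end{pmatrix}^{-1}=\begin{pmatrix}\mathbf R&-\mathbf R\mathbf M\\ -\mathbf M^*\mathbf R&\mathbf I+\mathbf M^*\mathbf R\mathbf M\end{pmatrix}.$$
Replacing $\mathbf M$ with $\mathbf M+\eta\mathbf u\mathbf v^*$ is a rank two change of the block matrix. Hence
$$\Delta_n(z):=\frac{\det(z-\mathbf S)}{\det(z-\mathbf B_n)}=(1-\eta\,\mathbf v^*\mathbf M^*\mathbf R\mathbf u)(1-\bar\eta\,\mathbf u^*\mathbf R\mathbf M\mathbf v)-|\eta|^2\,\mathbf u^*\mathbf R\mathbf u\,(1+\mathbf v^*\mathbf M^*\mathbf R\mathbf M\mathbf v).$$
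Since $|\eta|\to\infty$, equations (2.1) and (2.2) give
$$|\eta|^{-2}\Delta_n\to s(1-c-czs)=1+zs=-\tau/\sqrt c$$
locally uniformly off $\mathcal I_c$. This limit has no zeros. Let $\mathcal C$ be a contour as in Theorem 1. By the argument principle and (5.8), with probability tending to one,
$$\sum_{\lambda_j\text{ inside }\mathcal C}f(\lambda_j)-\operatorname{tr}f(\mathbf B_n)=\frac1{2\pi i}\oint_{\mathcal C}f\,\frac{\Delta_n'}{\Delta_n}\,dz,$$
and the right side tends to
$$\frac1{2\pi i}\oint_{\mathcal C}f\,\frac{\tau'}{\tau}\,dz=-\frac1\pi\int_0^\pi f(1+c+2\sqrt c\cos\varphi)\,d\varphi.$$
For the last equality, shrink $\mathcal C$ onto $[(1-\sqrt c)^2,(1+\sqrt c)^2]$; then $\tau$ runs clockwise around the unit circle.

Taking $f=1$ shows that, with probability tending to one, exactly one eigenvalue of $\mathbf S$ lies outside $\mathcal C$. That eigenvalue is $\lambda_1$, since $\lambda_1\to\infty$. The sum inside $\mathcal C$ is therefore $\sum_{j\ge2}f(\lambda_j)$, and Theorem 1 with Slutsky's lemma completes the proof. ∎
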